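# Global Convergence of Exact Gradient Descent in Quadratic Integrate-and-Fire Networks with Smooth and Diverse Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spike times of quadratic integrate-and-fire neurons vary smoothly with the weights. This makes exact gradient descent possible, but does not guarantee its success. Here we prove that, with small enough steps, it drives the squared spike-time error to zero from every initialization, for arbitrary targets and recurrent connectivity. Initially silent networks are included. We assume smooth synaptic currents and sufficiently diverse external inputs to each neuron. During learning, each neuron transmits only its first $m$ spikes, and a drive after the trial enforces the missing ones. For $P$ input patterns, $mP$ suitable input synapses per neuron suffice, which is the minimum for a single neuron. For Poisson inputs and fixed $m$, $O(P)$ synapses suffice with high probability. The proof rests on a symmetry of the neuron model under warping of time.

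*Introduction.*—A neuron that encodes information in spike times must learn both how often to fire and when. Gradient descent is the natural tool for this, and it comes in two forms. Surrogate gradient descent follows an approximate gradient [1]. Spike-based gradient descent differentiates the spike times exactly [2,3], but in the common leaky integrate-and-fire neuron it is disrupted whenever a spike appears or vanishes.

Klos and Memmesheimer [4] removed this obstacle. They showed that spikes of quadratic integrate-and-fire neurons (QIFs) enter and leave only through the trial end, and they introduced pseudospikes, which let the gradient act on spikes that are still missing. Later simulations found QIF loss landscapes to be continuous, yet fragmented by sharp transitions [5]. Whether descent on such a landscape finds a solution has remained open. It could stop in a local minimum. It could also send the weights to infinity while a spike approaches the trial without ever entering it.

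Existing guarantees concern other algorithms or other models. Perceptron-like rules provably train a single leaky neuron, whose spike-time constraints are linear in the weights [6]. The training of certain discrete-time spiking networks can be rewritten as a convex program, of exponential size in general [7]. For spike-based descent in single neurons, there is numerical evidence of global convergence [8]. In non-spiking recurrent networks, convergence is known for large width and random initial weights, which then change little [9]. Waking a silent spiking network requires changes that are not small.

Here we show that exact gradient descent in QIF networks reaches zero error from every initialization, provided the synaptic currents are smooth and the inputs satisfy a diversity condition. We use the pseudodynamics and the spike limit specified below. To our knowledge, this is the first convergence theorem for exact spike-time gradients that covers the addition and removal of spikes.

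*Network model.*—We consider $n$ QIFs that are presented with patterns $p=1,\dots,P$ in separate trials of duration $T$. In pattern $p$, neuron $i$ starts at a finite potential $V_i(0)$ and obeys

$$
\dot V_i=V_i(V_i-1)+I_i,\qquad 
I_i(t)=\sum_{a=1}^N w_{ia}\,x_a^p(t)+\sum_{j=1}^n W_{ij}\sum_{k=1}^m K(t-t_{jk}^p)+b(t). \tag{1}
$$

It spikes when $V_i$ reaches $+\infty$ and is then reset to $-\infty$. The time of its $k$th spike is $t_{ik}^p$. Only the first $m$ spikes are transmitted. The function $x_a^p$ is the current supplied by input synapse $a$, and the drive $b$ vanishes during the trial.

By *smooth* we mean infinitely differentiable. The kernel $K$ is smooth on $\mathbb R$, vanishes for $t\le0$, and decays with all its derivatives faster than any power. An example is $K(t)=t^{-1/2}e^{-1/t-t}$ for $t>0$, the response of a passive dendritic cable.

The learned parameter vector $\theta$ contains all input weights $w_{ia}$ and any subset of the recurrent weights $W_{ij}$ and initial potentials.

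*Time warps.*—The substitution $V=\tfrac12-\psi'/\psi$ turns the QIF into the linear equation $\psi''+q\psi=0$, with $q=I-\tfrac14$ [10]. Spikes are the zeros of $\psi$. A reparametrization of time maps this equation to another one of the same form [11]. In infinitesimal terms, adding the current

$$
D_\xi q=\tfrac12\xi'''+2q\,\xi'+q'\xi \tag{2}
$$

shifts every spike $t_k$ by $-\xi(t_k)$, for any function $\xi$ that vanishes to third order at $t=0$.

Our starting observation is that Eq. (2) is affine in $q$. Spike times can be exponentially sensitive to some inputs and exponentially insensitive to others. Nevertheless, the current needed to move them along a given smooth field $\xi$ grows only linearly with the weights.

*Pseudodynamics and pseudospikes.*—Following [4], we continue the dynamics beyond the trial and call the spikes after $T$ pseudospikes. We fix any $T_+>T$ and let Eq. (1) run on $[0,T_+)$ with

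$$
b(t)=\chi(t)\,(T_+-t)^{-2}. \tag{3}
$$

Here $\chi$ is smooth, zero on $[0,T]$ and one near $T_+$. The currents $x_a^p$ are smooth on $[0,T_+]$.

This differs from both constructions in [4], but like the second it confines the pseudospikes to a fixed window. Whatever the weights, every neuron fires its $m$ spikes before $T_+$, and all spike times are smooth in $\theta$ (Supplemental Material Sec. I). By causality, pseudospikes do not affect the trial.

*Gradient descent learning.*—For each neuron and pattern, we assign target times $t_{ik}^{p*}\in(0,T_+)$ to any subset of the $m$ spikes. The targets increase strictly with $k$ and are otherwise arbitrary. The loss is

$$
L(\theta)=\tfrac12\sum\big(t_{ik}^p(\theta)-t_{ik}^{p*}\big)^2, \tag{4}
$$

summed over the spikes that have targets. To request exactly $k<m$ spikes in the trial, one gives spike $k+1$ a target behind $T$, as in [4].

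The derivative $\partial L/\partial w_{ia}$ is the overlap of the currents $x_a^p$ with error signals that change sign only at spikes of neuron $i$. We require that no such signals be missed by all synapses. Let $\mathcal S$ be the set of integrable functions on $[0,T_+]$ with fewer than $m$ sign changes, and put

$$
[\nu]^2=\sum_{j=0}^{m-1}\Big(\int t^j\nu(t)\,dt\Big)^2 .
$$

We call the inputs **$m$-diverse** if there is a $\kappa>0$ such that

$$
\sum_{a=1}^N\Big(\sum_{p=1}^P\int x_a^p\,\nu^p\,dt\Big)^2\ \ge\ \kappa^2\sum_{p=1}^P[\nu^p]^2
\qquad\text{for all }\nu^1,\dots,\nu^P\in\mathcal S. \tag{5}
$$

This condition involves neither the network nor the targets.

**Theorem 1.** *Consider the network (1), (3) with smooth, $m$-diverse inputs. For all targets and every initialization $\theta_0$, the following holds.*

*(a) The gradient flow $d\theta/ds=-\nabla L$ converges to a finite point with $L=0$. Moreover, $L(\theta(s))\le L(\theta_0)e^{-\gamma s}$ for some $\gamma>0$.*

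*(b) There is an $\eta_0>0$ such that gradient descent with any constant step size $\eta\in(0,\eta_0]$ converges geometrically to a point with $L=0$.*

*The constants $\gamma$ and $\eta_0$ may depend on the network, the task and $\theta_0$.*

The mechanism is as follows (proof in Supplemental Material Sec. II). Diverse synapses cannot generate the current (2) exactly, but they can reproduce its effect on all spikes at a comparable cost. The gradient therefore decays no faster than $1/|\theta|$. Since the integral of $1/|\theta|$ diverges, an escape to infinity would use up an infinite amount of loss, as in Hadamard's global inversion theorem [12].

This estimate weakens when spikes approach each other or the ends of the window, because a smooth warp cannot move them independently there. However, targets are ordered like the spikes, so the squared error favors separating them. We show that this keeps such configurations from trapping the descent.

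*Single neuron learning.*—Diversity requires few synapses (Supplemental Material Sec. III).

**Theorem 2.**

*(a) Let $N=mP$ synapses form $m$ groups of $P$. Let group $l$ carry exponential currents $x_a^p(t)=c_a^p\,e^{-lt/\tau}$, evoked by spikes arriving at or before the trial start. If the $P\times P$ matrix $(c_a^p)$ of each group is invertible, the inputs are $m$-diverse.*

*(b) Let the $x_a^p$ be independent stationary Poisson spike trains of rate $r_{\rm in}>0$, filtered with a smooth kernel $K\not\equiv0$ as above. There are $C,c>0$, depending only on $m,T_+,K,r_{\rm in}$, such that for $N\ge CP$ the inputs are $m$-diverse with probability at least $1-e^{-cN}$.*

*(c) Consider one neuron with fixed $V(0)$, no self-connection, and targets for all $mP$ spikes. If $N<mP$, the realizable targets have measure zero. If $N=mP$ and the inputs are $m$-diverse, the map from weights to spike times is a diffeomorphism*

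$$
\mathbb R^{mP}\longrightarrow\{0<t_1<\dots<t_m<T_+\}^P .
$$

With one input spike per synapse and pattern, the condition in (a) holds for almost all arrival times. Gradient descent then succeeds from every starting point with exactly one weight per prescribed spike, so no overparametrization is needed. For $P=1$, the bijectivity in (c) is a version of Klein's oscillation theorem in multiparameter Sturm–Liouville theory [13]. Theorem 1 shows that descent on the spike times finds this solution.

*Learning a recurrent neural network.*—The synapse counts in Theorem 2(a,b) do not depend on the size or strength of the recurrent network. Shifting a presynaptic spike perturbs the current of a neuron by an amount that is again linear in the weights, and the input synapses of that neuron can compensate for it. Exploding gradients may limit the step size, but they create no traps.

Hidden neurons need no targets. One may also give each neuron a target behind $T$ in every pattern. All neurons then fire fewer than $m$ spikes per trial at the solution, so the trained network performs the task with both the drive $b$ and the spike limit removed.

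*Learning with a hidden layer.*—If the raw inputs are not diverse, a hidden layer can make them so. Let each input channel fire at most once per pattern, in a window $[T_0,T_1)$ with $T_1<0$. The channels project through exponential synapses to $mP$ hidden QIFs. These start at $T_0$ with $V=\frac12$ and have a constant drive that alone would make them fire first at $T_1$. They transmit their first spikes to the network (1) through the synapses of Theorem 2(a).

**Theorem 3.** *For any $P$ distinct input patterns of this kind, there is a $\delta>0$ such that the following holds for all but finitely many $\tau$ and almost all initial hidden weight vectors of norm below $\delta$. For all targets and every $\theta_0$, simultaneous gradient descent on $\theta$ and the hidden weights converges to zero loss, provided the step size and the relative learning rate of the hidden weights are small enough.*

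The number of patterns may exceed the number of input channels by any factor. The proof is in Supplemental Material Sec. IV.

*Discussion.*—The quadratic nonlinearity has two consequences for learning. It makes spike times smooth [4], and it gives the neuron a time-warp symmetry. With smooth and diverse inputs, the symmetry turns the local validity of the gradient into global convergence. In this setting, dead neurons are provably revived and superfluous spikes are provably removed.

The results have limits. They give no polynomial bound on the learning time and say nothing about generalization. The constant in Theorem 2(b) may grow quickly with $m$. The guarantee comes from the input synapses, much as skip connections remove bad valleys in non-spiking networks [14], so it does not cover training of the recurrent weights alone. In Theorem 3, the hidden layer must learn slowly.

Exponential synapses with spike arrivals inside the trial, as used in [4], are not covered either. With a single time constant, Theorem 1 cannot hold for them as stated. Between two arrivals, the state $(V,I)$ has two degrees of freedom, so almost no triple of target spikes in such an interval is realizable. Whether convergence holds for well-separated targets and dense inputs remains open.

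---

# Supplemental Material

Primes denote derivatives with respect to $t$. We write $|\cdot|$ for the Euclidean norm and $\|g\|_r=\max_{0\le j\le r}\sup|g^{(j)}|$. The positive constants $C,c$ may change from line to line. They do not depend on $\theta$ unless we restrict $\theta$ to a specified set.

## I. Materials and methods

### A. Linear representation

For one neuron and one pattern, put $q=I-\frac14$ and let

$$
\psi''+q\psi=0,\qquad \psi(0)=1,\qquad \psi'(0)=\tfrac12-V(0). \tag{S1}
$$

Then $V=\frac12-\psi'/\psi$ solves the QIF equation. The zeros of $\psi$ are simple, and at each of them $V$ passes from $+\infty$ to $-\infty$. They are therefore the spike times.

The synaptic currents are bounded, so $q\ge\frac12(T_+-t)^{-2}$ near $T_+$. The equation with this smaller coefficient has the solution $\sqrt{T_+-t}\,\cos\big(\frac12\ln(T_+-t)\big)$. By Sturm comparison, $\psi$ has infinitely many zeros in $(0,T_+)$. Since they are simple, the $k$th zero $t_k$ depends smoothly on the parameters in $q$ and on $V(0)$.

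For a variation $\delta q$ at fixed $V(0)$, we have $(\psi\,\delta\psi'-\psi'\delta\psi)'=-\psi^2\delta q$. Integrating up to $t_k$ and using $\delta t_k=-\delta\psi(t_k)/\psi'(t_k)$ gives

$$
\delta t_k=-\frac{1}{\psi'(t_k)^2}\int_0^{t_k}\psi^2\,\delta q\,dt . \tag{S2}
$$

This formula also holds for piecewise continuous currents.

### B. Smooth dependence of the network spike times

Fix a pattern. The network dynamics can be constructed spike by spike, because a new spike does not alter the past and only $nm$ spikes are transmitted.

For a vector $\mathbf t\in\mathbb R^{nm}$ of candidate spike times, insert $\mathbf t$ into the currents (1). Let $F_{ik}(\theta,\mathbf t)$ be the $k$th zero of the resulting $\psi_i$. By Sec. I A, $F$ is smooth. The network spike times solve $\mathbf t=F(\theta,\mathbf t)$.

This solution is unique. If two solutions differed, take the smallest value among their differing entries. The currents of both solutions agree up to and including this time. Hence so do their zeros, a contradiction.

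By Eq. (S2), $\partial F_{ik}/\partial t_{jl}$ vanishes at the solution unless $t_{jl}<t_{ik}$. Thus $\partial_{\mathbf t}F$ is nilpotent and $1-\partial_{\mathbf t}F$ is invertible. The implicit function theorem shows that the spike times are smooth in $\theta$. For a variation of the input weights, their variations are the *unique* solution of

$$
\delta t_{ik}=-\frac{1}{\psi_i'(t_{ik})^2}\int_0^{t_{ik}}\psi_i^2\Big(\sum_a\delta w_{ia}x_a(t)-\sum_{j,l}W_{ij}K'(t-t_{jl})\,\delta t_{jl}\Big)dt. \tag{S3}
$$

## II. Convergence from every initialization

### A. Proof overview

Section II B verifies that the current (2) warps the spike times. Section II C shows that diverse synapses can imitate the effect of any smooth current, with a cost bound that is independent of the state of the neuron. Section II D combines these facts into a lower bound on the gradient, valid in the whole parameter space. This bound degenerates when spikes collide, which is treated in Sec. II E. Sections II F and II G prove parts (a) and (b) of Theorem 1.

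### B. Time warps

Put $\rho(t)=t^3(T_+-t)^3$. We use the fields $\xi=\rho\,\pi$, where $\pi$ is a polynomial of degree below $m$. We write $|\pi|$ for the norm of its coefficient vector.

**Lemma 1.** *For each neuron and pattern, $D_\xi q$ extends smoothly to $[0,T_+]$, and*

$$
\int_0^{t_k}\psi^2D_\xi q\,dt=\xi(t_k)\,\psi'(t_k)^2,\qquad \|D_\xi q\|_{m-1}\le C(1+|\theta|)\,|\pi| . \tag{S4}
$$

*Proof.* Differentiating and using $\psi''=-q\psi$ gives the classical identity

$$
\Big(\xi\,(\psi'^2+q\psi^2)-\xi'\psi\psi'+\tfrac12\xi''\psi^2\Big)'=\psi^2D_\xi q .
$$

The bracket vanishes at $0$, since $\xi(0)=\xi'(0)=\xi''(0)=0$. At $t_k$ it equals $\xi(t_k)\psi'(t_k)^2$. This proves the first claim.

Next, write $q=b+q_1$. Only $nm$ recurrent spikes contribute to $q_1$, so $\|q_1\|_m\le C(1+|\theta|)$, wherever these spikes lie. The contribution of $b$ to $D_\xi q$ is $2b\xi'+b'\xi$. It does not depend on $\theta$, and it is smooth up to $T_+$ because $\xi$ contains the factor $(T_+-t)^3$. ∎

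### C. Imitating a smooth current

A function $\nu$ has fewer than $m$ sign changes if there are distinct points $z_1,\dots,z_d$ in its domain, $d<m$, such that $\nu(t)\prod_j(t-z_j)$ is almost everywhere nonnegative or almost everywhere nonpositive. The next estimate uses a standard device from the theory of Chebyshev systems [15].

**Lemma 2.** *Let $\nu$ be integrable, with fewer than $m$ sign changes on a compact interval $J$. For all $g\in C^{m-1}(J)$,*

$$
\Big|\int_J g\,\nu\,dt\Big|\le C\,\|g\|_{m-1}\,[\nu],
$$

*where $C$ depends only on $m$ and $J$.*

*Proof.* Put $\omega_l(t)=\prod_{j\le l}(t-z_j)$. Newton's interpolation formula reads

$$
g(t)=\sum_{l=0}^{d-1}g[z_1,\dots,z_{l+1}]\,\omega_l(t)+g[z_1,\dots,z_d,t]\,\omega_d(t).
$$

All divided differences here are bounded by $\|g\|_{m-1}$. Since $\omega_d\nu$ has one sign, $\int|\omega_d\nu|=|\int\omega_d\nu|$. Hence

$$
\Big|\int g\nu\Big|\le\|g\|_{m-1}\sum_{l=0}^d\Big|\int\omega_l\nu\Big| .
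$$

The $\omega_l$ have degree below $m$, and their coefficients are bounded in terms of $m$ and $J$. ∎

**Lemma 3.** *Let the inputs be $m$-diverse. Fix $\theta$ and a neuron, with solutions $\psi^p$ and spike times $t_k^p$. For any smooth $g^1,\dots,g^P$ on $[0,T_+]$, there is a $\delta w\in\mathbb R^N$ with $|\delta w|\le C\max_p\|g^p\|_{m-1}$ and*

$$
\int_0^{t_k^p}(\psi^p)^2\sum_a\delta w_a\,x_a^p\,dt=\int_0^{t_k^p}(\psi^p)^2g^p\,dt\qquad\text{for all }p\text{ and }k\le m. \tag{S5}
$$

*The constant $C$ does not depend on $\theta$.*

*Proof.* Write Eq. (S5) as $A\,\delta w=v$, with $v\in\mathbb R^{mP}$. For $\alpha\in\mathbb R^{mP}$, define

$$
\nu^p=(\psi^p)^2\sum_{k=1}^m\alpha_{pk}\,\mathbf 1_{[0,t_k^p]} .
$$

This function vanishes after $t_m^p$ and can change sign only at $t_1^p,\dots,t_{m-1}^p$. Thus $\nu^p\in\mathcal S$. Moreover,

$$
(A^{\mathsf T}\alpha)_a=\sum_p\int x_a^p\nu^p,\qquad \alpha\cdot v=\sum_p\int g^p\nu^p .
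$$

Lemma 2 and Eq. (5) give

$$
|\alpha\cdot v|\le C\max_p\|g^p\|_{m-1}\sum_p[\nu^p]\le \frac{C\sqrt P}{\kappa}\max_p\|g^p\|_{m-1}\;|A^{\mathsf T}\alpha| .
$$

So $A^{\mathsf T}\alpha\mapsto\alpha\cdot v$ is a well-defined linear functional on the range of $A^{\mathsf T}$, and its norm obeys the claimed bound. The vector $\delta w$ that represents it satisfies $\alpha\cdot A\,\delta w=\alpha\cdot v$ for all $\alpha$. ∎

### D. A global lower bound on the gradient

**Lemma 4.** *Let the inputs be $m$-diverse. Choose a field $\xi_i^p=\rho\,\pi_i^p$ for every neuron and pattern, and let $\boldsymbol\pi$ collect all polynomial coefficients. At every $\theta$, there is a variation $\delta\theta$ of the input weights with*

$$
\delta t_{ik}^p=\xi_i^p(t_{ik}^p)\quad\text{for all }i,k,p,\qquad |\delta\theta|\le C(1+|\theta|)\,|\boldsymbol\pi| .
$$

*Proof.* Define

$$
g_i^p(t)=-D_{\xi_i^p}q_i^p(t)+\sum_{j,l}W_{ij}K'(t-t_{jl}^p)\,\xi_j^p(t_{jl}^p).
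$$

By Lemma 1, $\|g_i^p\|_{m-1}\le C(1+|\theta|)|\boldsymbol\pi|$. For each neuron $i$, take $\delta w_i$ from Lemma 3.

Now insert $\delta t_{jl}^p=\xi_j^p(t_{jl}^p)$ into the right-hand side of Eq. (S3). By Eq. (S5), the input term may be replaced by $g_i^p$. The recurrent terms then cancel, and by Eq. (S4) what remains is $\xi_i^p(t_{ik}^p)$. These values therefore solve Eq. (S3), whose solution is unique. ∎

Let $y(\theta)$ be the vector of all spike times that have targets, and let $y^*$ be the vector of targets. We call the entries belonging to one pair $(i,p)$ a *train*. Let $Y$ be the compact set of vectors whose trains are nondecreasing and lie in $[0,T_+]$. On $Y$, define

$$
\ell(y)=\tfrac12|y-y^*|^2,\qquad M_{ipj}(y)=\sum_{k\in\text{train }(i,p)}(y_k-y_k^*)\,\rho(y_k)\,y_k^{\,j}\quad(0\le j<m).
$$

Then $L(\theta)=\ell(y(\theta))$. Apply Lemma 4 with $\pi_i^p(t)=\sum_jM_{ipj}(y(\theta))\,t^j$. This choice gives $\nabla L\cdot\delta\theta=|M|^2$, and hence

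$$
|\nabla L(\theta)|\ \ge\ \frac{c\,|M(y(\theta))|}{1+|\theta|}\qquad\text{for all }\theta . \tag{S6}
$$

We will use the following consequence of the Vandermonde determinant.

**(V)** For at most $m$ distinct points $z_k\in(0,T_+)$, the matrix $\big(\rho(z_k)z_k^{\,j}\big)_{0\le j<m,\;k}$ is injective. Its smallest singular value is continuous in the points.

At finite $\theta$, the spikes of each train are distinct and lie in $(0,T_+)$. So Eq. (S6) and (V) show that for every compact set $B$ of parameters, there is a $\gamma_B>0$ with

$$
|\nabla L|^2\ge\gamma_B\,L\quad\text{on }B. \tag{S7}
$$

In particular, every critical point has zero loss. It remains to exclude an escape to infinity.

### E. Colliding spikes

On the boundary of $Y$, $M$ can vanish while $\ell>0$. The following one-sided inequality is nevertheless valid at every level of the loss.

**Lemma 5.** *For every $\ell_0\ge0$, there are $C,\Delta>0$ such that*

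$$
\ell(y)-\ell_0\le C\,|M(y)|^2\qquad\text{for all }y\in Y\text{ with }\ell(y)<\ell_0+\Delta .
$$

*Proof.* By compactness, it suffices to prove the inequality in a neighborhood in $Y$ of each $z$ with $\ell(z)=\ell_0$. This is immediate if $M(z)\neq0$, so let $M(z)=0$.

Split each train of $z$ into maximal clusters $G$ of indices with a common value $z_G$. Call $G$ *interior* if $0<z_G<T_+$. Put $r_k=z_k-y_k^*$. Since $\rho$ vanishes at $0$ and $T_+$, (V) implies

$$
\sum_{k\in G}r_k=0\qquad\text{for every interior }G. \tag{S8}
$$

Write $y=z+e\in Y$, with $e$ small. We bound $\sum_{k\in G}r_ke_k$ for each type of cluster.

*Interior clusters.* Within $G$, the $e_k$ are nondecreasing. Let $\bar e_G$ be their mean and $\sigma_G=\max_Ge_k-\min_Ge_k$. The $r_k$ decrease strictly within $G$ and sum to zero. Their partial sums $R_k$ are therefore positive, except for the last one, which is zero. Summation by parts gives

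$$
\sum_{k\in G}r_ke_k=-\sum_{k,\,k+1\in G}R_k\,(e_{k+1}-e_k)\le-c\,\sigma_G ,
$$

where the entries of a train are numbered consecutively.

*Boundary clusters.* Put $\sigma_G=\max_G|e_k|$. If $z_G=0$, then $r_k<0\le e_k$. If $z_G=T_+$, then $e_k\le0<r_k$. In both cases, again $\sum_{k\in G}r_ke_k\le-c\,\sigma_G$.

Let $\sigma=\sum_G\sigma_G$ and $\mu^2=\sum_{G\text{ interior}}\bar e_G^{\,2}$. Since $|e|^2\le C(\sigma^2+\mu^2)$, we obtain for small $e$

$$
\ell(y)-\ell_0=r\cdot e+\tfrac12|e|^2\le-\tfrac c2\,\sigma+C\mu^2. \tag{S9}
$$

If $\ell(y)\le\ell_0$, there is nothing to prove. Otherwise, Eq. (S9) gives both $\ell(y)-\ell_0\le C\mu^2$ and $\sigma\le C\mu^2$.

Let $\tilde y$ equal $z_G+\bar e_G$ on each interior cluster and $z_G$ on each boundary cluster. Then $|y-\tilde y|\le C\sigma\le C\mu^2$. By Eq. (S8),

$$
M_{ipj}(\tilde y)=\sum_{G}|G|\,\bar e_G\;\rho(z_G+\bar e_G)\,(z_G+\bar e_G)^j ,
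$$

summed over the interior clusters of train $(i,p)$. By (V), $|M(\tilde y)|\ge c\mu$ for small $e$. As $M$ is a polynomial map,

$$
|M(y)|\ge c\mu-C\mu^2\ge\tfrac c2\,\mu
$$

for small $e$. Together with $\ell(y)-\ell_0\le C\mu^2$, this proves the claim. ∎

### F. Convergence of the gradient flow

*Proof of Theorem 1(a).* In this section, a dot denotes $d/ds$. By the Cauchy–Schwarz inequality, the length of the trajectory up to time $s$ is at most $\sqrt{sL(\theta_0)}$. The flow therefore exists for all $s$. The loss decreases to a limit $L_\infty\ge0$.

We first show that $\theta(s)$ converges. If $L=L_\infty$ at a finite time, the flow is constant from then on. Otherwise, apply Lemma 5 with $\ell_0=L_\infty$. With Eq. (S6), it gives for all large $s$

$$
|\nabla L|\ge \frac{c\,\sqrt{L-L_\infty}}{1+|\theta|}.
$$

We now use a weighted form of Łojasiewicz's length argument [16]:

$$
-\frac{d}{ds}\sqrt{L-L_\infty}=\frac{|\nabla L|\,|\dot\theta|}{2\sqrt{L-L_\infty}}\ \ge\ \frac c2\,\frac{|\dot\theta|}{1+|\theta|}.
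$$

Hence $\int_0^\infty|\dot\theta|/(1+|\theta|)\,ds<\infty$. This integral bounds the variation of $\ln(1+|\theta|)$, so $\theta$ stays bounded. Consequently $\int_0^\infty|\dot\theta|\,ds<\infty$, and $\theta(s)$ converges to a finite point $\theta_\infty$.

The closure $B$ of the trajectory is thus compact. Equation (S7) gives $\dot L\le-\gamma_BL$ for all $s\ge0$. This proves the exponential bound and $L(\theta_\infty)=0$. ∎

### G. Finite steps and slowly learning upstream layers

The next lemma contains Theorem 1(b) as the case without additional parameters.

**Lemma 6.** *Let the currents $x_a^p(t;u)$ be jointly smooth in $t$ and in further parameters $u$ near $u_0$. Assume that they are $m$-diverse at $u_0$. For all targets and every $\theta_0$, there are $\eta_0,\varepsilon_0>0$ with the following property. For $0<\eta\le\eta_0$ and $0\le\varepsilon\le\varepsilon_0$, the iteration*

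$$
\theta\leftarrow\theta-\eta\nabla_\theta L,\qquad u\leftarrow u-\varepsilon\eta\nabla_uL,
$$

*started at $(\theta_0,u_0)$, converges geometrically to a point with $L=0$.*

*Proof.* By Theorem 1(a), the flow with $u=u_0$ converges to a zero $Z_\infty=(\theta_\infty,u_0)$ of $L$. By Lemma 4 and (V), $\partial y/\partial\theta$ has full row rank there. Hence there is a ball $B$ around $Z_\infty$ on which $\nabla L$ is Lipschitz and, for some $\gamma>0$,

$$
|\nabla_\theta L|^2\ge2\gamma L,\qquad |\nabla L|\le C\sqrt L .
$$

Let $\varepsilon\le1$ and let $\eta$ be small. A step from a point in the concentric ball of half the radius stays in $B$ and has length at most $C\eta\sqrt L$. It lowers the loss by at least

$$
\tfrac\eta2\big(|\nabla_\theta L|^2+\varepsilon|\nabla_uL|^2\big)\ge\eta\gamma L .
$$

Starting from a point with loss $L_1$, the total length of the steps taken from within the smaller ball is therefore at most

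$$
\frac{C\eta\sqrt{L_1}}{1-\sqrt{1-\eta\gamma}}\le\frac{2C\sqrt{L_1}}{\gamma}.
$$

So $Z_\infty$ has an open neighborhood $U$, independent of $\eta$ and $\varepsilon$, from which the iterates never leave the smaller ball and converge geometrically to zero loss.

The flow with $\varepsilon=0$ enters $U$ in finite time, and $L$ is smooth near its trajectory. On this finite time interval, the iteration is Euler's method for a vector field within $O(\varepsilon)$ of that of the flow. Its error is $O(\eta+\varepsilon)$, so it also enters $U$ for small $\eta$ and $\varepsilon$. ∎

## III. The number of synapses

### A. Exponential currents

*Proof of Theorem 2(a).* Since the matrices $(c_a^p)$ are invertible, the left-hand side of Eq. (5) is at least

$$
c\sum_p\sum_{l=1}^m\Big(\int e^{-lt/\tau}\nu^p\,dt\Big)^2 .
$$

For $\nu\in\mathcal S$, substitute $z=e^{-t/\tau}$ and put $\tilde\nu(z)=\tau\,\nu(-\tau\ln z)$ on $J=[e^{-T_+/\tau},1]$. This function has fewer than $m$ sign changes, and

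$$
\int_Jz^{l-1}\tilde\nu\,dz=\int e^{-lt/\tau}\nu\,dt,\qquad \int t^j\nu\,dt=\int_J\frac{(-\tau\ln z)^j}{z}\,\tilde\nu\,dz .
$$

Lemma 2 on $J$ gives $[\nu]^2\le C\sum_{l=1}^m\big(\int e^{-lt/\tau}\nu\,dt\big)^2$, which proves Eq. (5). ∎

### B. Poisson inputs

*Proof of Theorem 2(b).* We use Mendelson's small-ball method [17]. In this proof, constants depend only on $m,T_+,K,r_{\rm in}$. By homogeneity, it suffices to consider $\boldsymbol\nu=(\nu^1,\dots,\nu^P)\in\mathcal S^P$ with $\sum_p[\nu^p]^2=1$. Put

$$
Z_a(\boldsymbol\nu)=\sum_p\int x_a^p\nu^p\,dt,\qquad f_\nu(v)=\int K(t-v)\,\nu(t)\,dt .
$$

Thus $Z_a$ is the sum of $f_{\nu^p}(v)$ over all patterns $p$ and all arrival times $v$ at synapse $a$ in pattern $p$.

*Step 1: moments.* By Lemma 2, $|f_\nu(v)|\le C[\nu]\,\|K(\cdot-v)\|_{m-1}$, where the norm is taken on $[0,T_+]$. The decay of $K$ then gives $\int f_\nu^2\le C[\nu]^2$ and $\int f_\nu^4\le C[\nu]^4$.

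We claim that also $\int f_\nu^2\ge c[\nu]^2$. Choose an interval $J_0$ on which the Fourier transform $\hat K$ is bounded away from zero. By Plancherel's theorem, $\int f_\nu^2\ge c\int_{J_0}|\hat\nu|^2$. Suppose that the last integral tends to zero along a sequence in $\mathcal S$ with $[\nu]=1$. By Lemma 2, the entire functions $\hat\nu$ are locally uniformly bounded on $\mathbb C$. By Montel's theorem, a subsequence converges locally uniformly. The limit vanishes on $J_0$, and hence everywhere. This contradicts $\sum_{j<m}|\hat\nu^{(j)}(0)|^2=[\nu]^2=1$.

By Campbell's formula, the $j$th cumulant of $Z_a$ is $r_{\rm in}\sum_p\int f_{\nu^p}^{\,j}$. So the variance of $Z_a$ lies in $[c,C]$, and its fourth cumulant is at most $C$.

*Step 2: a fixed signal.* Let $Z_a'$ be an independent copy of $Z_a$. The difference $Z_a-Z_a'$ has second moment at least $c$ and fourth moment at most $C$. The Paley–Zygmund inequality gives $\Pr(|Z_a-Z_a'|\ge2\alpha)\ge c$ for a constant $\alpha>0$. Hence $\Pr(|Z_a|\ge\alpha)\ge c/2$. With $\varphi(z)=\min(|z|,\alpha)$, we obtain a constant $c_1>0$ such that

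$$
\mathbb E\,\varphi(Z_a(\boldsymbol\nu))\ge c_1\qquad\text{for all }\boldsymbol\nu .
$$

*Step 3: all signals.* Let

$$
Q=\sup_{\boldsymbol\nu}\Big|\sum_a\big(\varphi(Z_a)-\mathbb E\varphi(Z_a)\big)\Big| .
$$

Since $\varphi$ is 1-Lipschitz and $\varphi(0)=0$, the symmetrization and contraction inequalities [18] give $\mathbb EQ\le4\,\mathbb E\sup_{\boldsymbol\nu}|\sum_a\epsilon_aZ_a|$, where the $\epsilon_a$ are independent random signs. Lemma 2, the Cauchy–Schwarz inequality and the Sobolev embedding $H^m\subset C^{m-1}$ on $[0,T_+]$ yield

$$
\mathbb EQ\le C\Big(\sum_p\mathbb E\Big\|\sum_a\epsilon_ax_a^p\Big\|_{H^m}^2\Big)^{1/2}
=C\big(NP\;\mathbb E\|x_1^1\|_{H^m}^2\big)^{1/2}\le C\sqrt{NP}.
$$

The last expectation is finite by Campbell's formula. Thus $\mathbb EQ\le c_1N/4$ once $N/P$ exceeds a constant.

Changing the inputs of one synapse changes $Q$ by at most $\alpha$. By McDiarmid's inequality [18], $Q\le c_1N/2$ with probability at least $1-\exp(-c_1^2N/(8\alpha^2))$. On this event, $\sum_a|Z_a|\ge c_1N/2$ for all $\boldsymbol\nu$. Therefore $\sum_aZ_a^2\ge c_1^2N/4$, which is Eq. (5). ∎

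### C. One weight per spike

*Proof of Theorem 2(c).* The map $w\mapsto y(w)\in\mathbb R^{mP}$ is smooth. For $N<mP$, its image therefore has measure zero.

Let $N=mP$, with $m$-diverse inputs. By Lemma 4 and (V), the map is a local diffeomorphism. By Theorem 1, it is onto.

Fix a target. Each of its preimages is a nondegenerate minimum of $L$, so its basin of attraction under the gradient flow is open and nonempty. These basins are disjoint, and by Theorem 1 they cover the connected space $\mathbb R^{mP}$. Hence there is exactly one preimage. ∎

## IV. Networks with a hidden layer

*Proof of Theorem 3.* We show that the hidden layer generates $m$-diverse currents and then apply Lemma 6.

*Step 1: hidden spike times.* The hidden drive is $\frac14+\omega^2$, with $\omega=\pi/(2(T_1-T_0))$. Let $u$ be the input weight vector of one hidden neuron, and let $h^p(u)$ be its first spike time in pattern $p$. At $u=0$, we have $\psi(t)=\cos\omega(t-T_0)$ and $h^p(0)=T_1$.

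Choose $\delta$ so small that, for $|u|<\delta$, each $h^p(u)$ lies after all input spikes and before $0$. After the last input spike, $\psi$ is jointly analytic in $t$ and $u$. Since its zeros are simple, $h^p$ is real analytic on the ball $|u|<\delta$.

*Step 2: distinct patterns have distinct gradients.* Let $\tau_{\rm s}$ be the time constant of the synapses onto the hidden neurons. By Eq. (S2), a channel that fires at time $v$ contributes to $\nabla h^p(0)$ the component

$$
-\frac1{\omega^2}\int_0^{T_1-v}\cos^2\!\big(\omega(v+t-T_0)\big)\,e^{-t/\tau_{\rm s}}\,dt .
$$

The integral is positive and strictly decreasing in $v\in[T_0,T_1)$, because both its range and its integrand decrease with $v$. A silent channel contributes zero. So $\nabla h^p(0)$ determines the pattern. We can therefore choose a direction $e$ for which the numbers $\beta_p=e\cdot\nabla h^p(0)$ are pairwise distinct.

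*Step 3: linear independence.* Consider the functions $z\mapsto\exp(\lambda h^p(ze))$, $p=1,\dots,P$. The $j$th derivative at $z=0$ is $e^{\lambda T_1}$ times a polynomial in $\lambda$ of degree at most $j$, with coefficient $\beta_p^{\,j}$ at $\lambda^j$. Their Wronskian at $0$ is thus $e^{P\lambda T_1}$ times a polynomial in $\lambda$. Its coefficient at $\lambda^{P(P-1)/2}$ is the Vandermonde determinant of the $\beta_p$, which is nonzero.

Hence, for all but finitely many $\lambda$, the $P$ functions $u\mapsto e^{\lambda h^p(u)}$ are linearly independent on the ball. For such $\lambda$, the analytic function

$$
(u_1,\dots,u_P)\longmapsto\det\big(e^{\lambda h^p(u_a)}\big)_{a,p}
$$

is not identically zero. It is therefore nonzero almost everywhere on the product of the balls.

*Step 4: conclusion.* Hidden neuron $a$ of group $l$ supplies the current $x_a^p(t)=e^{lh^p(u_a)/\tau}e^{-lt/\tau}$ on $[0,T_+]$. For all but finitely many $\tau$, Step 3 applies to each of $\lambda=1/\tau,\dots,m/\tau$. The condition of Theorem 2(a) then holds for almost all initial hidden weights. The currents are jointly smooth in $t$ and the hidden weights, so Lemma 6 completes the proof. ∎
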